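# Behavior of the Maximum Likelihood in Heterodyne Tomography: A Null Theory up to Infinite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing a photon-number cutoff by comparing likelihoods requires a null theory for the loglikelihood ratio $\lambda$. Existing theories fix the dimension $d$ and let the sample size $N$ grow, and simulations of heterodyne tomography have not reached that limit even at $N=10^5$. We determine $\lambda$ to leading order when both grow, including the model with no cutoff. For every rank-$r$ state with bounded photon number, if $d/\log N\to\tau\in[0,\infty]$, then $\lambda/\log N$ converges in probability to $2r\min(\tau,1)+\kappa\min(\tau,\frac12)+\Phi(\tau)$. Neither $\kappa$ nor $\Phi$ depends on the state. The term $\Phi$ appears at $d=\frac12\log N$ and arises from Poisson fluctuations of the outermost $O(\log N)$ samples. Beyond $d=\log N$, further dimensions have no effect at leading order. We also prove that maximum likelihood over all of Fock space converges in trace norm at the rate $N^{-1/2}$, up to logarithms, and we find the sharp threshold for selecting a cutoff.

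---

The state of an optical mode has infinitely many parameters. Tomography normally keeps the first $d$ number states and maximizes the likelihood over the resulting model. To decide whether $d$ is large enough, one must know how much likelihood a larger model gains by fitting noise.

Scholten and Blume-Kohout [1] showed that positivity invalidates the usual answer, the Wilks theorem [2], and derived a replacement for isotropic Fisher information. They then tested it on heterodyne detection. The loglikelihood ratio fell short of their prediction as $d$ increased, and it was still rising with $N$ at $10^5$ samples. They suggested that this experiment might escape asymptotic statistics altogether. This leaves a basic question: *what is the null behavior of the loglikelihood ratio in heterodyne tomography, jointly in the cutoff and the sample size?*

Section I describes the problem and earlier work, and Section II states the answer. Section III reduces the likelihood to local problems in phase space. Section IV solves them and proves the theorems. Section V compares the result with earlier predictions.

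## I. Introduction – Model Selection for an Optical Mode

Heterodyne detection returns a point $z\in\mathbb C$ drawn from the Husimi density $Q_\rho(z)=\pi^{-1}\langle\bar z|\rho|\bar z\rangle$, where $|\bar z\rangle$ is a coherent state. Let $\mathcal H_d$ be spanned by $|0\rangle,\dots,|d-1\rangle$, and let $\mathcal M_d$ be the set of states on it. We allow $d=\infty$. For independent samples $z_1,\dots,z_N$ from $Q_{\rho_0}$, put

$$\lambda(\rho_0,\mathcal M_d)=2\max_{\rho\in\mathcal M_d}\sum_{i=1}^N\log\frac{Q_\rho(z_i)}{Q_{\rho_0}(z_i)}.$$

The maximum is attained even for $d=\infty$, because one may compress $\rho$ to the span of the $N$ observed coherent states and renormalize. Two cutoffs are compared through $\lambda(\mathcal M_d,\mathcal M_{d'})=\lambda(\rho_0,\mathcal M_{d'})-\lambda(\rho_0,\mathcal M_d)$.

For fixed $d$ and finite Fisher information, the limit of $\lambda$ is the squared projection of a Gaussian vector onto a tangent cone [3]. Ref. [1] divided this cone into the "L", which is unconstrained, and the "kite", which feels positivity. We use a variant of that division. Growing cutoffs have been studied for homodyne data through sieves and penalties [4, 5], and there are several practical methods for choosing a reconstruction space [6, 7]. These works do not determine the null value of $\lambda$.

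The closest classical problem is a Gaussian mixture with unbounded means, since mixtures of coherent states give such densities. There the likelihood ratio diverges [8–10], and the maximizer regularizes itself [11]. The quantum model is much larger, because it includes superpositions. It is an instance of the positive semidefinite density models of Ref. [12].

## II. Heterodyne Tomography and Its Null Theory

Throughout, $\rho_0$ is a fixed state of rank $r$ in $\mathcal M_{d_0}$, with $d_0<\infty$. Its Husimi function may have zeros. The cutoff $d=d_N$ satisfies $d_0\le d\le\infty$.

**Theorem 1.** *There are a constant $\kappa\in(0,4]$ and a continuous nondecreasing function $\Phi:[0,\infty]\to[0,\infty)$, both independent of $\rho_0$, such that whenever $d/\log N\to\tau\in[0,\infty]$,*

$$\frac{\lambda(\rho_0,\mathcal M_d)}{\log N}\ \longrightarrow\ 2r\min(\tau,1)+\kappa\min(\tau,\tfrac12)+\Phi(\tau)\quad\text{in probability.}\tag{1}$$

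*The function $\Phi$ vanishes on $[0,\frac12]$, is positive on $(\frac12,\infty]$, and is constant on $[1,\infty]$.*

Equations (14) and (15) define $\kappa$ through white noise and $\Phi$ through a Poisson process.

**Theorem 2.** *Any maximum likelihood estimate $\hat\rho$ over $\mathcal M_d$, including $d=\infty$, satisfies $\|\hat\rho-\rho_0\|_1=O_P\big((\log N)^C/\sqrt N\big)$, with $C$ depending only on $\rho_0$.*

**Corollary 3.** *Let $c_*=\kappa/2+\Phi(1)$. Then $\lambda(\mathcal M_{d_0},\mathcal M_\infty)/\log N\to2r+c_*$ in probability. Let $\hat d$ be the least $d$ with $\lambda(\mathcal M_d,\mathcal M_\infty)\le(2d+c)\log N$, and take $d_0$ minimal. If $c>c_*$, then $\Pr(\hat d=d_0)\to1$. If $c<c_*$ and $r=d_0$, then $\Pr(\hat d=d_0)\to0$.*

An informal picture explains (1). The samples fill the disk $|z|^2\lesssim\log N$. Coherences between $\rho_0$ and level $j$ are measured near $|z|^2=j$, and each measured level supplies $2r$ free parameters. The population of level $j$ is measured much farther out, near $|z|^2=2j$, so it has Gaussian noise only for $j<\frac12\log N$. The remaining levels below $\log N$ are all measured at the edge of the data, where the samples can be told apart one by one.

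## III. Localizing the Likelihood in Phase Space

### A. Definitions and Overview of Results

Write $n=\log N$, $s=|z|^2$, $\tau_1=\min(\tau,1)$ and $\tau_2=\min(\tau,\frac12)$. We assume $\tau>0$, since the case $\tau=0$ then follows by monotonicity in $d$. Constants $c,C>0$ depend only on $\rho_0$, except that subscripts mark further dependence. Asymptotic $O$ and $o$ terms may depend on parameters held fixed as $N\to\infty$.

For a trace-class operator $X$, put

$$F_X(z)=\sum_{j,j'}X_{jj'}\frac{z^j\bar z^{j'}}{\sqrt{j!\,j'!}},\qquad\text{so that}\qquad Q_\rho=\pi^{-1}e^{-s}F_\rho .$$

If $X\ge0$, then $F_X=|f|^2$ for an entire function $f$ with values in a Hilbert space. The operator is supported on $\mathcal H_d$ exactly when $\deg f<d$.

Write $P=F_{\rho_0}=\sum_{i=1}^r|p_i|^2$ with linearly independent polynomials $p_i$. After a unitary change of basis, only $p_1$ has the largest degree $a$, and $P\sim c_0s^a$ at infinity. Fix $R_0\ge2$ such that $P>0$ for $|z|\ge R_0-1$. Put

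$$D=\{|z|\le R_0\},\qquad\Omega=\{|z|>R_0\},\qquad\Omega^+=\{|z|>R_0-1\}.$$

Let $\xi=\sum_i\delta_{z_i}$, let $\mu$ have density $m=NQ_{\rho_0}$, and let $\nu=\xi-\mu$. We write $\nu(\varphi)=\int\varphi\,d\nu$ and $\|\varphi\|_B^2=\int_B\varphi^2d\mu$. For a positive operator $\rho$ on $\mathcal H_d$, of any finite trace, put $v=F_\rho/P-1$. With $\Psi(t)=t-\log(1+t)$, define

$$J_B(v)=\int_B\log(1+v)\,d\xi-\int_Bv\,d\mu=\nu(1_Bv)-\int_B\Psi(v)\,d\xi .$$

Optimizing over the trace shows that $\lambda(\rho_0,\mathcal M_d)=2\max_vJ(v)$, where $J=J_{\mathbb C}$ is concave.

**Definition 1 (Energy).** Put $\mathcal E_B(v)=\int_B\Psi(|v|)\,d\mu$ and $\mathcal E=\mathcal E_\Omega$. For $M\ge1$, let $\mathcal V_M$ be the set of $v$ as above with $\mathcal E(v)\le Mn$.

For $t\ge0$ we have $\Psi(t)\asymp\min(t,t^2)$ and $\Psi(ut)\le\max(u,u^2)\Psi(t)$. The function $\Theta(t)=\Psi(t^2)$ is convex, with $\Theta(ut)\le\max(u^2,u^4)\Theta(t)$. Consequently, for $\eta>0$,

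$$\Theta(t+t')\le(1+\eta)\Theta(t)+C_\eta\Theta(t'),\tag{2}$$

and the same holds for $\Psi$.

**Definition 2 (L and kite).** Let $\Pi$ project onto the support of $\rho_0$. Put $X^{\rm K}=\Pi^\perp\rho\,\Pi^\perp\ge0$ and $X^{\rm L}=\rho-\rho_0-X^{\rm K}$. Then $v=\ell+k$, where $\ell=F_{X^{\rm L}}/P$ and $k=F_{X^{\rm K}}/P\ge0$.

To describe the edge of the data, let $s_N=n+O(\log n)$ solve $Nc_0s_N^{a-1}e^{-s_N}=\pi$. Set

$$w=x+iy=s_N\log(z/\sqrt{s_N}),\qquad y\in\mathbb R/2\pi s_N\mathbb Z .$$

Since $s=s_Ne^{2x/s_N}$, a change of variables gives

$$d\mu=(1+o(1))e^{-2x}dx\,dy\ \ \text{for }|x|\le n^{1/3},\qquad d\mu\le Ce^{-2x+Cx_+/n}dx\,dy\ \ \text{on }\Omega^+.\tag{3}$$

Thus, with probability tending to one, no sample has $x>\log n$.

The total variation distance between $\mathrm{Bin}(N,p)$ and $\mathrm{Poisson}(Np)$ is at most $p$ [13]. On $\{s>\sqrt n\}$ we may therefore take $\xi$ to be a Poisson process, at a cost $o(1)$ in probability.

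Only two regions will contribute to (1). For small $\epsilon$ and a large integer $T$, they are the *bulk* and the *edge*,

$$A=\{\epsilon n\le s\le(1-\epsilon)n\},\qquad E=\{|x|\le T\}.$$

A quantity is called *negligible* if, given $M$ and $\eta>0$, it is at most $\eta n$ throughout $\mathcal V_M$ with probability at least $1-\eta$. Here we first take $\epsilon$ small and $T$ large, then a block length $L$ large, and then $N$ large. All $o_P$ and $O_P$ estimates are uniform on $\mathcal V_M$.

Lemma 1 below shows that the L and the kite cannot cancel. Lemmas 2–4 control the likelihood region by region.

### B. Technical Details

#### 1. Positivity Separates the L from the Kite

Positivity is known to replace rank assumptions in finite dimensions [14], and to impose differential inequalities on Husimi functions [15]. We need a quantitative statement with no dependence on $d$.

**Lemma 1.** *Let $\alpha=\sqrt{\mathcal E(v)/N}$. If $\alpha\le c$, then:*

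*(a) $\mathcal E_{\Omega^+}(k)+\|\ell\|_{\Omega^+}^2\le C\mathcal E(v)$;*

*(b) $\operatorname{Tr}X^{\rm K}\le C\alpha$ and $|X^{\rm L}_{jj'}|\le C(1+j+j')^C\alpha$;*

*(c) $|\ell|\le C(\alpha+\sqrt k)$.*

*Proof.* Write $F_\rho=|f|^2$, and let $f_>$ be $f$ without its Taylor terms of degree below $d_0$. Then

$$\partial^{d_0}\bar\partial^{d_0}(Pv)=|f_>^{(d_0)}|^2 .$$

The right side is subharmonic. Average it against a smooth radial bump of radius $1/|z|$ and integrate by parts. For $|z|\ge R_0+1$ this gives

$$|f_>^{(d_0)}(z)|^2\le C|z|^{2d_0}P(z)\,\bar v(z),$$

where $\bar v(z)$ is the mean of $|v|$ over that disk. On such disks $m$ varies by a bounded factor. Jensen's inequality therefore gives $\int_{|z|\ge R_0+1}\Psi(\bar v)\,d\mu\le C\mathcal E(v)$, and $\bar v\le C\alpha$ on $|z|=R_0+1$. The maximum principle gives $|f_>^{(d_0)}|^2\le C\alpha$ inside this circle.

Apply Taylor's formula along a ray, using $(|z|-|z'|)|z'|\le s-s'$. On $\Omega$,

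$$\frac{|f_>|}{\sqrt P}\le C\sqrt\alpha\,|z|^{d_0}+CI,\qquad I=\int_{(R_0+1)^2\le s'\le s}(s-s')^{d_0-1}\sqrt{\bar v}\;ds' .$$

Jensen's inequality with weight $\frac1{10}e^{-(s-s')/10}$ yields $\Theta(I)\le C\int e^{2(s-s')/5}\Psi(\bar v)\,ds'$. Along the ray, $m(s)\le Ce^{-(s-s')/2}m(s')$. Since $2/5<1/2$, integration gives

$$\mathcal E(|f_>|^2/P)\le C\mathcal E(v).\tag{4}$$

Next, let $Y$ be Hermitian, with $Y_{jj'}=0$ whenever both indices are at least $d_0$. For $q\ge0$, the $q$th angular Fourier coefficient of $F_Y$ is

$$s^{q/2}\sum_{j<d_0}\frac{Y_{q+j,j}\,s^j}{\sqrt{(q+j)!\,j!}}.$$

Stirling's formula and equivalence of norms on polynomials of degree below $d_0$ imply

$$|Y_{q+j,j}|\le C(1+q)^C\int_{q+R_0^2\le s\le q+R_0^2+1}|F_Y|\,e^{-s/2}\,d^2z .\tag{5}$$

Apply this with $F_Y=Pv-|f_>|^2$. By (4), all entries of $\rho-\rho_0$ with both indices below $d_0$ are at most $C\alpha$ in modulus. Hence $k\le2|f_>|^2/P+C\alpha s^{d_0}$ on $\Omega$, and $\mathcal E(k)\le C\mathcal E(v)$. Every number state has probability at least $c$ of landing in $\Omega$, so Jensen's inequality gives $\operatorname{Tr}X^{\rm K}\le C\alpha$.

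We also obtain $|F_{\Pi\rho\Pi}-P|\le C\alpha P$, because $\rho_0$ is invertible on its support. Cauchy–Schwarz on the off-diagonal block now gives (c).

Since $\ell=v-k$, we have $\mathcal E(\ell)\le C\mathcal E(v)$. Where $|\ell|\ge1$, part (c) gives $\ell^2\le C\Psi(k)$. Therefore $\|\ell\|_\Omega^2\le C\mathcal E(v)$, and (5) completes (b). Finally, (b) bounds $k$ and $|\ell|$ by $C\alpha$ on $\Omega^+\setminus\Omega$, which completes (a). ∎

#### 2. Estimates on Cells

Partition $\Omega_T=\Omega\cap\{x<-T\}$ into polar rectangles, called *cells*, that do not cross the boundary of $A$. Both sides of a cell are comparable to $10^{-3}\min(1,\sqrt{s_N}-|z|)$. Each cell $b$ lies in a disk whose radius $\sigma_b$ is comparable to, and no larger than, this length. Let $b^+$ be the concentric disk of radius $3\sigma_b$. These disks have bounded overlap and lie in $\Omega^+$.

There are $O(n)$ cells. At most $C(\epsilon+1/T)n+O(\sqrt n)$ of them lie outside $A$.

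Put $\mu_b=\sigma_b^2\min_{b^+}m$, and let $t_b$ be the value of $s_N-s$ at the center. Across $b^+$, $s$ varies by less than $t_b/50$. For large $T$ and $N$, it follows that

$$\mu_b\ge e^{t_b/2}\ge e^{T/2},\qquad\mu(b)\le\mu_b^2,\qquad\sigma_b|z|\le t_b .\tag{6}$$

Let $\|\varphi\|_{C^2(b)}$ denote $\sum_{j\le2}\sigma_b^j\sup|\nabla^j\varphi|$, with suprema over the disk of radius $2\sigma_b$. Put $e_b=\mathcal E_{b^+}(k)$. Let $v^*(z)$ be the supremum of $|v|+|\nabla v|/|z|$ within distance $1/(4|z|)$ of $z$.

**Lemma 2.** *The following hold on $\mathcal V_M$ for large $N$. Parts (a) and (b) also hold for unit squares in the bulk, and for their intersections with $A$.*

*(a) There are random variables $Z_b$, with every moment uniformly bounded, such that $|\nu(1_b\varphi/\sqrt m)|\le Z_b\sigma_b\|\varphi\|_{C^2(b)}$ for all $\varphi$.*

*(b) $\sigma_b\|k\sqrt m\|_{C^2(b)}\le C(\sqrt{e_b}+e_b/\sqrt{\mu_b})$, and $\sup_bk\le C(1+e_b)$.*

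*(c) There is a function $\Gamma$ with $\int_{\Omega^+}|\Gamma|^2d\mu\le C\mathcal E(v)$ and $\ell(z)^2m(z)\le C\int_{|z'-z|\le1}|\Gamma|^2d\mu$ for $z\in\Omega$.*

*(d) $\mathcal E(v^*)\le C\mathcal E(v)$.*

*Proof.* (a) Cut $\varphi$ off smoothly and expand it in the Fourier basis $\phi_{\mathbf j}$ of a square of side $4\sigma_b$, where $|\phi_{\mathbf j}|=1$. Cauchy–Schwarz gives the claim with

$$Z_b^2=C\sum_{\mathbf j\in\mathbb Z^2}(1+|\mathbf j|)^{-4}\,\big|\nu\big(1_b\phi_{\mathbf j}/(\sigma_b\sqrt m)\big)\big|^2 .$$

Each test function has bounded $L^2(\mu)$ norm and supremum at most $\mu_b^{-1/2}$. Rosenthal's inequality bounds the moments.

(b) Put $h=k\sqrt m$, which is a constant times $|f|^2e^{-s/2}/\sqrt P$ for some entire $f$. On $b^+$, absorb the affine part of $s/2$ into $f$. Then $h$ is the squared norm of a holomorphic function, times a factor whose logarithm has bounded derivatives. Cauchy's estimates give $\|h\|_{C^2(b)}\le C\bar h$, where $\bar h$ is the mean over $b^+$. Jensen's inequality gives $e_b\ge c\mu_b\Psi(\sigma_b\bar h/\sqrt{\mu_b})$. Both claims follow.

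(c) Write $P\ell=\operatorname{Re}(P\Gamma)$, where $P\Gamma$ has only nonnegative angular frequencies and its zero-frequency part is real. Parseval's identity on circles, with $P\asymp s^a$, gives the norm bound. Moreover $\bar\partial^{d_0}(P\Gamma)=0$. The interior estimate for this elliptic equation, applied to $z'\mapsto P\Gamma e^{-\bar zz'}$, gives the pointwise bound.

(d) Use the interior estimates for $P\Gamma$, and Cauchy's estimates for $Pk$, on disks of radius $1/|z|$. Then apply Jensen's inequality and Lemma 1(a). ∎

**Lemma 3.** *The following hold on $\mathcal V_M$, with probability tending to one. The variables $Y_B$ do not depend on $v$ or $M$.*

*(a) If $B$ is a union of $q$ cells, then*

$$J_B(v)\le\nu(1_B\ell)-\mathcal E_B(v)+Y_B\big(\sqrt q+\sqrt{\mathcal E(v)}\big)+Ce^{-T/16}\mathcal E(v),\qquad\mathbb EY_B^2\le Cq .$$

*(b) $J_A(v)=\nu(1_Av)-\frac12\|v\|_A^2+o(1)$.*

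*(c) If $B=\{x>T\}$ or $B=\{x>-T\}$, then $J_B(v)\le-\mathcal E_B(v)+Y_B(\sqrt n+\sqrt{\mathcal E(v)})$. Here $\mathbb EY_B^2$ is at most $Ce^{-T}n$ in the first case and $C_Tn$ in the second.*

*Proof.* Divide a cell into $\lceil\mu_b^{1/4}\rceil^2$ equal polar rectangles $b'$. Call the cell *good* if $Z_b\le\mu_b^{1/4}$ and $|\nu(b')|\le\mu_b^{-1/8}\mu(b')$ for every $b'$. Markov's and Chernoff's inequalities give $\Pr(b\text{ is bad})\le C_p\mu_b^{-p}$ for every $p$.

By (6), each $b'$ has diameter at most $\mu_b^{-1/8}/(4|z|)$. Since $t\Psi'(t)\le2\Psi(t)$, the oscillation of $\Psi(|v|)$ on $b'$ is at most $C\mu_b^{-1/8}\inf_{b'}\Psi(v^*)$. A good cell therefore satisfies

$$|\nu(1_b\Psi(|v|))|\le C\mu_b^{-1/8}\mathcal E_b(v^*).\tag{7}$$

Lemma 2 also gives $|\nu(1_bk)|\le CZ_b\sqrt{e_b}+C\mu_b^{-1/4}e_b$ on such a cell.

On a bad cell, use Lemma 1(c) and $\Psi(|v|)-v\le2$ to obtain

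$$J_b(v)-\nu(1_b\ell)+\mathcal E_b(v)\le C(\xi+\mu)(b)\,(1+\sqrt{e_b}).$$

By (6), $(\xi+\mu)(b)1_{\{b\text{ bad}\}}$ has bounded second moment. Summing over cells, with $\Psi(v)\ge\Psi(|v|)$ and Cauchy–Schwarz, proves (a).

In $A$ we have $\mu_b\ge N^{\epsilon/3}$, so all cells are good with probability tending to one. Lemma 2 gives $|v|\le N^{-\epsilon/4}$ there. Equation (7) and Taylor expansion of $\Psi$ prove (b).

For (c), use squares $b$ of side comparable to one in the $w$ coordinate. For $x\le\log n$, subharmonicity and (3) give $\sup_bk\le C(1+e^{2x}e_b)$, where $e_b$ is the energy of $k$ on the tripled square. Thus $\log(1+v)\le C(1+x_++\sqrt{e_b})$, and

$$J_B(v)+\mathcal E_B(v)\le2\mu(B)+C\int_B(1+x_+)\,d\xi+C\Big(\mathcal E(v)\sum_{b\subset B}\xi(b)^2\Big)^{1/2}.$$

The moment bounds follow from (3). ∎

#### 3. The Central Disk

At zeros of $P$, the Fisher information can be infinite. The next argument does not use it. Its shrinking step is borrowed from the analysis of universal portfolios [16].

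**Lemma 4.** *$\sup_{\mathcal V_M}J_D=O_P(\sqrt n)$.*

*Proof.* First let $V$ be a fixed finite-dimensional space of $Q_{\rho_0}$-integrable functions supported on $D$. We claim that

$$\sup\{J(u):u\in V,\ u\ge-\tfrac12\}=O_P(1).\tag{8}$$

Put $H(u)=\int(\sqrt{1+u}-1)^2d\mu$. For such $u$,

$$\mathbb Ee^{J(u)}\le1,\qquad\mathbb Ee^{J(u)/2}\le e^{-H(u)/2},\qquad\mathbb EJ(u)\ge-CH(u).$$

Let $K=\{u\in V:u\ge-\frac12,\ H(u)\le R\}$. This set is compact and convex. Let $\varpi$ be the uniform probability measure on it, within its affine hull. For large $R$, Markov's inequality shows that outside an event of probability $O(R^{-1/2})$,

$$\int J\,d\varpi\ge-R^{3/2},\qquad\int e^{J/2}d\varpi\le R,\qquad\int_{H\ge R/4}e^{J/2}d\varpi\le e^{-R/9}.$$

For $u_0\in K$, put $K'=(1-1/R)u_0+K/R\subset K$. Concavity of $J$ and Jensen's inequality give

$$\int_{K'}e^{J/2}d\varpi\ge R^{-\dim V}\exp\big[\tfrac12(1-1/R)J(u_0)-\tfrac12\sqrt R\big].$$

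Thus $J(u_0)\le2\sqrt R$ for large $R$. If $H(u_0)=R$, convexity of squared Hellinger distance gives $\sqrt H\ge\sqrt R-2$ on $K'$, and then $J(u_0)<0$. By concavity, $J<0$ outside $K$. This proves (8).

By Lemma 1(b), derivatives of $Pv$ of any fixed order are $O(\alpha)$ near $D$. Near each zero $z_0$, the function $P$ is $|z-z_0|^{2a'}$ times a positive smooth function, with $a'<d_0$. Let $G$ be a real polynomial of fixed degree, depending linearly on the Taylor coefficients of $Pv$ at the zeros, that matches them through order $2d_0+2$.

Then $v=v_1+v_2$, where $v_1=G/P$ lies in a fixed finite-dimensional space and $v_2$ is $O(\alpha)$ in $C^2$. The Fourier expansion used in Lemma 2(a) gives $\nu(1_Dv_2)=O_P(\sqrt N\alpha)$. Apply concavity to

$$tv_1=tv+(1-t)\Big(-\frac t{1-t}v_2\Big),\qquad t=n^{-1/2}.$$

This yields $J_D(v)\le t^{-1}J_D(tv_1)+\nu(1_Dv_2)+CtN\alpha^2$. Since $tv_1\ge-\frac12$, equation (8) finishes the proof. ∎

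## IV. A Wilks Theorem for Heterodyne Tomography

### A. Computing the Contribution of the L

Let $B=\{s_1\le s\le s_2\}$ be an annulus in $\Omega$, with $s_2\le2n$. Define $\ell'$ by keeping only those entries of $X^{\rm L}$ for which $\max(j,j')$ lies in $[s_1-n^{2/3},s_2+n^{2/3}]$. Lemma 1(b) and the Poisson tail bounds for $s^je^{-s}/j!$ give

$$\|\ell-\ell'\|_B=o(1),\qquad\nu(1_B(\ell-\ell'))=o_P(1).\tag{9}$$

For the second estimate, bound each discarded coefficient uniformly and use $\mathbb E|\nu(1_B\varphi)|^2\le\int_B|\varphi|^2d\mu$.

For $j\ge d_0$, row $j$ of $X^{\rm L}$ is $\langle j|\rho\Pi$, which has $2r$ real parameters. So $\ell'$ lies in a fixed space $V_B$ with

$$\dim V_B\le2r(\min(s_2,d)-s_1)_++o(n).$$

Put $S_B=\sup_{\varphi\in V_B}\nu(1_B\varphi)^2/\|\varphi\|_B^2$. Expanding in an orthonormal basis gives $\mathbb ES_B\le\dim V_B$, and

$$|\nu(1_B\ell)|\le\sqrt{S_B}\,(\|\ell\|_B+1)+o_P(1).\tag{10}$$

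Let $V'\subset V_A$ be spanned by the real and imaginary parts of $\bar p_iz^j/P$, for $2\epsilon n\le j\le(\tau_1-2\epsilon)n$. These functions are linearly independent, so $\dim V'=2r(\tau_1-4\epsilon)n+O(1)$. Define $S'$ like $S_A$, using $V'$.

**Lemma 5.** *$S'=\dim V'+o_P(n)$, and $S_A-2r\tau_1n$ is negligible.*

*Proof.* Let $\varphi_i$ be an orthonormal basis of $V'$ in $L^2(A,\mu)$. For these functions, the annuli in (5) that carry nonzero coefficients lie in $A$. Hence $\sup_A|\varphi_i|\le n^CN^{-\epsilon/2}$.

The sum $S'=\sum_i\nu(1_A\varphi_i)^2$ has mean $\dim V'$. Its variance is

$$2\dim V'+\int_A\Big(\sum_i\varphi_i^2\Big)^2d\mu=O(n).$$

Finally, $S_A\ge S'$ and $\mathbb E(S_A-S')\le C\epsilon n$ for large $N$. ∎

### B. Separating the Contributions

**Lemma 6.** *The statistic $\lambda$ is $O_P(n)$, and every maximizer of $J$ has $\mathcal E(v)=O_P(n)$. Moreover, up to a negligible error,*

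$$J(v)\le r\tau_1n+\Big[\nu(1_Ak)-\tfrac12\|k\|_A^2\Big]+J_E(k).\tag{11}$$

*Proof.* Fix $T$ large. Apply Lemma 3(a) and (10) to $\Omega_T$, Lemma 3(c) to $\{x>-T\}$, and Lemma 4 to $D$. On $\mathcal V_M$,

$$J(v)\le-\tfrac12\mathcal E(v)+Y\big(\sqrt n+\sqrt{\mathcal E(v)}\big)+o_P(n),$$

where $\mathbb EY^2\le Cn$ and $Y$ does not depend on $M$. For large $M$, with probability close to one, $J<0$ wherever $\mathcal E(v)=Mn$. Concavity along segments from $v=0$ extends this to $\mathcal E(v)\ge Mn$. This proves the first assertions.

The same estimates show that $D$, $\Omega_T\setminus A$ and $\{x>T\}$ make negligible contributions to the upper bound.

On $E$ we have $m\asymp n$, with constants depending on $T$. Divide $E$ into about $\sqrt n$ equal arcs. Each has diameter $O(1)$ in the $z$ plane and $\mu$-measure $O(\sqrt n)$. Lemma 2(c) and Cauchy–Schwarz give $\int_E|\ell|\,d(\xi+\mu)=O_P(n^{3/4})$. Thus $J_E(v)\le J_E(k)+o_P(n)$.

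On $A$, put $h=k\sqrt m$. Lemma 2(b) gives

$$\sum_{b\subset A}\|h\|_{C^2(b)}^2\le CMn.\tag{12}$$

The angular frequencies of $P\ell'$ have modulus at least $\epsilon n/2$. Integrate by parts once in the angle in

$$\int_A\ell'k\,d\mu=\sqrt{N/\pi}\int_A(P\ell')\,e^{-s/2}\,(h/\sqrt P)\,d^2z .$$

The antiderivative of $P\ell'$ gains a factor $O(1/n)$ in $L^2$. By (12), the angular derivative of the other factor costs $O(\sqrt n)$. Both $\|\ell'\|_A$ and $\|k\|_A$ are $O(\sqrt n)$, so (9) gives

$$\int_A\ell k\,d\mu=O(\sqrt n).\tag{13}$$

Now use Lemma 3(b), the bound $\nu(1_A\ell')-\frac12\|\ell'\|_A^2\le S_A/2$, and Lemma 5. ∎

### C. Computing the Kite in the Bulk

Consider functions $h=|f|^2e^{-|z|^2/2}$ with $f$ entire. This cone is invariant under translations. For an integer $L$, put $S=[0,L]^2$. Let $\mathcal C_L$ consist of the functions in the cone with

$$h\le L^4\ \text{ everywhere},\qquad h\le L^{-6}e^{-\operatorname{dist}(z,S)}\ \text{ outside }[1,L-1]^2 .$$

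With $W$ a standard real white noise on the plane, define

$$\beta_L=\frac1{L^2}\,\mathbb E\sup_{h\in\mathcal C_L}\Big[W(1_Sh)-\frac12\int_Sh^2\Big],\qquad\kappa=4\pi\limsup_{L\to\infty}\beta_L .\tag{14}$$

This is a statistical dimension [17] per unit area.

**Lemma 7.** *We have $0<\kappa\le4$. Up to a negligible error, $\nu(1_Ak)-\frac12\|k\|_A^2\le\frac12\kappa\tau_2n$.*

*Proof. Step 1: the constant.* For each unit square $b$ in $[L/4,3L/4]^2$ with $W(b)>0$, add the bump $te^{-|z-z_b|^2/2}$ at its center. The sum lies in $\mathcal C_L$ for large $L$. Its expected value in (14) is at least $(ct-Ct^2)L^2$, so $\kappa>0$.

For the upper bound, continue $h$ analytically in both real coordinates, with imaginary displacement $\zeta\in\mathbb R^2\simeq\mathbb C$. Cauchy–Schwarz bounds its modulus by $e^{|\zeta|^2}\sqrt{h(z+i\zeta)h(z-i\zeta)}$. By Plancherel's theorem,

$$\int|\hat h(p)|^2e^{2\zeta\cdot p}dp\le e^{2|\zeta|^2}\int|\hat h|^2 .$$

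Average over $\zeta\sim\mathcal N(0,\frac18I)$ to get $\int|\hat h|^2e^{|p|^2/4}\le2\int|\hat h|^2$. It follows that $|W(1_Sh)|\le\sqrt2\,\Xi\,\|h\|_{L^2}$, where

$$\Xi^2=(2\pi)^{-2}\int|\widehat{1_SW}|^2e^{-|p|^2/4}dp,\qquad\mathbb E\Xi^2=L^2/\pi .$$

Thus $\beta_L\le1/\pi+o(1)$ and $\kappa\le4$.

*Step 2: a law of large numbers.* For a translate of $S$ in $A$, replace $W(1_Sh)$ in (14) by $\nu(1_Sh/\sqrt m)$. Finite collections of these variables satisfy the central limit theorem, uniformly in the translate, because $\min_Am\to\infty$. The class $\mathcal C_L$ is precompact in $C^2$ on bounded sets. By Lemma 2(a), the suprema have bounded second moments and means tending to $L^2\beta_L$. They are independent on disjoint squares, so their averages converge in probability.

*Step 3: cutting.* Put $h=k\sqrt m$. If $\tau<\frac12$, then (12) gives $h=O(\sqrt n)$ on the circle $s=2d$. The maximum principle for polynomials gives

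$$h\le O(\sqrt n)\,(s/2d)^de^{-(s-2d)/2}\qquad(s\ge2d).$$

We can therefore discard $s>(2\tau_2+\epsilon)n$ at a cost $o_P(1)$.

Tile the remaining annulus with squares of side $L$. There are at most $\pi(2\tau_2+\epsilon)n/L^2$ of them, and the uncovered area is $O(\sqrt n)$. Among the finitely many integer offsets, choose one for which the points within $5\sqrt L$ of the grid lines carry at most $CMn/\sqrt L$ of $\int_Ah^2$. Discard squares with $\int_Sh^2>L^4$. Their total area is at most $CMn/L^2$.

On a remaining square, freezing $P$ at its central value changes $h$ by a factor $1+O(n^{-1/2})$ in $C^2$. We may thus write $h=|f|^2e^{-s/2}$ there. Let $S^-$ be the square shrunk by $\sqrt L$ on each side. Use the usual phase-space localization operator [18]:

$$f_S(z)=\frac1{2\pi}\int_{S^-}f(z')\,e^{\bar z'(z-z')/2}\,d^2z',\qquad h_S=|f_S|^2e^{-s/2}.$$

Then $\sqrt{h_S}$ is at most the convolution of $1_{S^-}\sqrt h$ with $e^{-|z|^2/4}/2\pi$. Hence $h_S$ lies in the corresponding translate of $\mathcal C_L$.

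Integrating instead over the disk $|z'-z|\le\sqrt L$ gives exactly $(1-e^{-L/2})f(z)$. Consequently $h_S-h$ is at most $Ce^{-cL}$ in $C^2$ at distance more than $3\sqrt L$ from the sides. On the remaining frames, Young's inequality bounds the total of $\int h_S^2$ by $CMn/\sqrt L$, plus a negligible term. It also gives (12) for the functions $h_S$.

Let $\mathcal U$ be the set of unit squares in the frames, the discarded squares and the uncovered area. It forms a vanishing fraction of all unit squares as $L\to\infty$. By Lemma 2(a) and (12), their noise contribution, for either $h$ or the $h_S$, is at most

$$C\sqrt{Mn}\,\Big(|\mathcal U|\sum_bZ_b^4\Big)^{1/4},$$

which is negligible. Thus the quantity in the lemma is bounded by the sum of the suprema in Step 2, up to a negligible error. Apply Step 2 to each offset. ∎

### D. Computing the Kite at the Edge

Let $\xi_\infty$ be a Poisson process on the $w$ plane with intensity $d\mu_\infty=e^{-2x}dx\,dy$, and put $\nu_\infty=\xi_\infty-\mu_\infty$. For a large integer $\Delta$, set

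$$L=\Delta^{20},\qquad\delta=\Delta^{-1/8},\qquad\delta'=\Delta^{-1/2},\qquad T'=\Delta^{1/4}.$$

For $\tau>\frac12$, put

$$\theta_-=\tfrac12+\delta,\qquad\theta_+=\min(1-\delta,\tau-\delta'),\qquad\omega(x)=\max(e^{\theta_-x},e^{\theta_+x}).$$

Let $\mathcal G_L$ consist of the entire functions $f(w)$, with values in a Hilbert space, such that

$$|f|\le L^2\omega\ \text{ everywhere},\qquad|f|\le\frac{L^{-3}\omega}{(1+\operatorname{dist}(y,[0,L]))^2}\ \text{ for }y\notin[0,L].$$

Define

$$\begin{aligned}\gamma_{T,L}&=\frac1L\,\mathbb E\sup_{f\in\mathcal G_L}\Big[\nu_\infty\big(1_{[-T,T]\times[0,L]}\log(1+|f|^2)\big)-\int_{\mathbb C}\Theta(|f|)\,d\mu_\infty\Big],\\ \Phi(\tau)&=4\pi\sup_T\,\limsup_{L\to\infty}\gamma_{T,L}.\end{aligned}\tag{15}$$

Set $\Phi=0$ for $\tau\le\frac12$. The classes grow with $\tau$ and stop changing at $\tau=1$, so $\Phi$ does the same. We will use

$$\int_{|x|\ge t}\min(\omega^2,\omega^4)\,e^{-2x}dx\le C\delta^{-1}e^{-2\delta t}\qquad(t\ge0).\tag{16}$$

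**Lemma 8.** *We have $\Phi(\tau)>0$ for $\tau>\frac12$. Given $M$ and $\eta$, there is an integer $q$ and a list $T_1<\dots<T_q$, with $T_1$ as large as desired, having the following property. With probability tending to one, each $v\in\mathcal V_M$ satisfies $J_E(k)\le(\frac12\Phi(\tau)+\eta)n$ for some $T$ in the list.*

*Proof. Step 1: positivity.* Let $f_0(w)=\int\varphi_0(\theta)e^{\theta w}d\theta$, where $\varphi_0$ is a smooth bump compactly supported in $(\frac12,\tau_1)$. For each integer $j\in[L/4,3L/4]$, include $\sqrt t\,f_0(w-ij)$ as a component of $f$ if the square $[0,1]\times[j,j+1]$ contains a point. For large $L$ and $t\le1$, this gives $f\in\mathcal G_L$.

The expected linear term $\mathbb E\nu_\infty(1_{[-T,T]\times[0,L]}|f|^2)$ is at least a positive constant times $tL$. The remaining terms in (15) cost at most $\int\Psi(t\bar k)\,d\mu_\infty$ in expectation, where $\bar k$ is the sum of $|f_0(w-ij)|^2$ over all these $j$. This is $o(t)L$ by dominated convergence. A small $t$ proves positivity.

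*Step 2: choosing a scale.* Write the Bargmann function of $X^{\rm K}$ as $c_0s^a|f|^2$. Then

$$f(w)=\sum_{j<d}c_je^{\theta_jw},\qquad\theta_j=(j-a)/s_N,$$

and $k=(1+o(1))|f|^2$ for $|x|\le n^{1/3}$. Put $\mathcal I_x(f)=e^{-2x}\int_0^{2\pi s_N}\Theta(|f|)\,dy$. By Lemma 1 and (3),

$$\int_{|x|\le n^{1/3}}\mathcal I_x(f)\,dx\le CMn,\qquad J_E(k)=\nu\big(1_E\log(1+|f|^2)\big)-\int_{-T}^T\mathcal I_x(f)\,dx+o_P(n).\tag{17}$$

Choose $T_1$, then a large $\Delta_1$, then $T_2>T_1'$, and so on. For some member of the list,

$$\int_{T<|x|<T'}\mathcal I_x(f)\,dx\le CMn/q .\tag{18}$$

Fix that member. In the next three steps, "small" means at most $o(1)n$ as $\Delta\to\infty$, with $T$ and $M$ fixed and $N\to\infty$ first.

*Step 3: removing extreme frequencies.* Split $f=f_-+g+f_+$, where $f_-$ contains the terms with $\theta_j<\frac12+2\delta$ and $f_+$ those with $\theta_j>1-2\delta$.

By M. Riesz's theorem, projection onto an interval of frequencies is uniformly bounded on $L^p$ of the circle for $1<p<\infty$, also for Hilbert-valued functions [19]. Split $f$ at height $t$, use $p=3/2$ and $p=5$ on the two pieces, and integrate the resulting weak-type estimates against $d\Theta(t)$. The growth bounds on $\Theta$ give

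$$\mathcal I_x(f_\pm),\ \mathcal I_x(g)\le C\mathcal I_x(f).\tag{19}$$

The function $e^{-(1/2+2\delta)w}f_-$ is bounded in right half-planes, and $e^{-(1-2\delta)w}f_+$ is bounded in left half-planes. Their Poisson representations and Jensen's inequality give, for $t\ge0$,

$$\mathcal I_x(f_-)\le e^{8\delta t}\mathcal I_{x-t}(f_-),\qquad\mathcal I_x(f_+)\le e^{4\delta t}\mathcal I_{x+t}(f_+).$$

Average over $0\le t\le1/\delta$ and use (17) and (19). This gives $\mathcal I_x(f-g)\le C\delta Mn$ for $|x|\le T+1$.

Now $t^2\le\eta'+C_{\eta'}\Theta(t)$ for every $\eta'>0$. By subharmonicity, over unit squares $b$ covering $E$,

$$\sum_b\sup_b|f-g|^2\ \text{ is small},\qquad\sum_b\sup_b|g|^2\le C_TMn .\tag{20}$$

The function $t\mapsto\log(1+t^2)$ is 1-Lipschitz, and $\sum_b(\xi+\mu)(b)^4\le C_Tn$ with probability tending to one. Replacing $f$ by $g$ therefore changes the noise term in (17) by a small amount. If $\tau\le\frac12$, then $g=0$ for large $N$, and the proof is complete.

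Otherwise put $\tilde g=e^{-3\delta'w}g$. Its frequencies lie in $[\theta_-+\delta',\theta_+-\delta']$. Since $\delta'T'\to0$, equations (2), (18) and (19) give

$$\int_{-T'}^{T'}\mathcal I_x(\tilde g)\,dx\le\int_{-T}^T\mathcal I_x(f)\,dx+CMn/q+\text{small}.\tag{21}$$

*Step 4: cutting.* Choose a smooth $\varphi$, supported in $[\theta_-,\theta_+]$ and equal to one on those frequencies, with $|\varphi^{(p)}|\le C_p\delta'^{-p}$. The kernel $K(w)=\frac1{2\pi}\int\varphi(\theta)e^{\theta w}d\theta$ satisfies

$$|K(w)|\le C_p\,\omega(x)(1+\delta'|y|)^{-p},\qquad\tilde g(w)=\int_{\mathbb R}K(w-iy')\,\tilde g(iy')\,dy' .$$

Put $G(y_0)=\int_{\mathbb R}|g(iy')|^2(1+|y'-y_0|)^{-2}dy'$. Its sum over the integers in one period is at most $CMn$. Tile the period by intervals $I$ of length $L$. For some integer offset, all but $CMn/(L\Delta)$ of them have $G\le\Delta$ at both endpoints. Keep only those intervals.

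Let $I^-$ be $I$ shortened by $\Delta$ at each end, and define

$$f_I(w)=\int_{I^-}K(w-iy')\,\tilde g(iy')\,dy' .$$

For either endpoint $y_0$, Cauchy–Schwarz gives $|f_I|\le\omega\Delta(\Delta+|y-y_0|)$. The part of the convolution with $|y-y'|\ge\Delta$ gains an arbitrary power of $\Delta^{-1}$, together with arbitrary polynomial decay in $|y-y'|$. Therefore:

- $f_I$ lies in the corresponding translate of $\mathcal G_L$;
- $|f_I-\tilde g|\le L^{-3}\omega$ for $y\in I$ at distance more than $2\Delta$ from the endpoints;
- $|f_I|\le3\Delta^2\omega$ within $2\Delta$ of the endpoints.

By (16), the end pieces contribute at most $C\Delta^{10}=o(L)$ to $\int\Theta(|f_I|)\,d\mu_\infty$. The regions $y\notin I$ and $|x|>T'$ contribute $o(1)$. Hence $\sum_I\int\Theta(|f_I|)\,d\mu_\infty$ is bounded by the right side of (21), with a further small error.

On $E$, replace $g$ by $f_I$ over each kept interval and by zero elsewhere. This also changes the noise term by a small amount. On the middle pieces, use $\big||f_I|-|g|\big|\le C_T(\delta'|g|+L^{-3})$. The end pieces and discarded intervals occupy a vanishing fraction of the squares, so (20) and Hölder's inequality control the contribution of $g$ there. Cauchy–Schwarz bounds the contribution of the $f_I$ on the end pieces by $C_T\Delta^2\sqrt{\Delta/L}\,n$.

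*Step 5: averaging.* We have bounded $J_E(k)$ by a sum over intervals of the suprema in (15), with $\nu$ in place of $\nu_\infty$, plus $CMn/q$ and a small error. These suprema are independent and have bounded second moments. By (3), their means tend uniformly to $L\gamma_{T,L}$. There are $(2\pi+o(1))n/L$ intervals. Apply the law of large numbers to each of the finitely many offsets and scales. Taking $q$ large, and then each $\Delta_i$ large, proves the lemma. ∎

### E. Complete Expression for $\lambda$

*Proof of Theorem 1.* Lemmas 6–8 give the upper bound in (1). In applying (11), we choose $\epsilon$ and $T_1$ so that it holds simultaneously for all $q$ values of $T$.

For the lower bound we construct one positive operator that attains all three gains. Fix $\epsilon$, $T$, and large block lengths for the bulk and the edge. The two lengths may differ. In each block we choose an almost optimal function from a finite net.

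*The L.* Choose $\ell\in V'$ maximizing $\nu(1_A\ell)-\frac12\|\ell\|_A^2$. The maximum is $S'/2$, and $\|\ell\|_A^2=S'$. Write $P\ell=2\operatorname{Re}\sum_i\bar p_ig_i$, where the $g_i$ contain only the powers allowed in $V'$. Put $k_1=\sum_i|g_i|^2/P$, so that $\ell^2\le4k_1$.

By (5), the coefficients of $g_i$ in the basis $z^j/\sqrt{j!}$ are $O_P(n^C/\sqrt N)$. Hence $mk_1=O_P(n^C)$ on $A$. On $\Omega\setminus A$, the function $mk_1$ is exponentially small in $n$, both uniformly and in integral.

*The bulk.* Tile $\{2\epsilon n<s<(2\tau_2-2\epsilon)n\}$ with squares $S$ centered at $z_S$. In each, choose $h_S$ in the translate of $\mathcal C_L$ as in Step 2 of Lemma 7. Write

$$h_S=\sqrt{NP(z_S)/\pi}\;|f_S|^2e^{-s/2}.$$

Keep only the Taylor terms of $f_S$ with $\epsilon n\le2j\le(2\tau_2-\epsilon)n$. The function $|z|^je^{-s/4}$ peaks at $s=2j$. Cauchy's estimate on that circle, with the tail bound in $\mathcal C_L$, shows that truncation changes $\sqrt{h_S}$ uniformly by $\exp(-c_\epsilon\sqrt n)$.

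Put $k_2=|p_1|^2\sum_S|f_S|^2/P$. Near each square, $k_2\sqrt m=h_S+O(L^{-6})+o(1)$ in $C^2$, with a constant independent of $L$. Away from the squares only the $O(L^{-6})$ term remains. The polynomial growth bound used in Lemma 7 gives $\|k_2\|_{\Omega\setminus A}=o(1)$. By Lemma 2(a) and Step 2 of Lemma 7, with probability tending to one,

$$\nu(1_Ak_2)-\tfrac12\|k_2\|_A^2\ge\big(2\pi\tau_2\beta_L-C\epsilon-o_L(1)\big)n .$$

*The edge.* If $\tau\le\frac12$, put $k_3=0$. Otherwise tile one period by intervals $I$, and choose $f_I$ in the translate of $\mathcal G_L$ as in Step 5 of Lemma 8. The periodization

$$f_I^{\rm per}(w)=\sum_{j\in\mathbb Z}f_I(w+2\pi is_Nj)$$

is holomorphic in $z\ne0$ and is $O(\omega)$. By Liouville's theorem it is a polynomial in $z$, with powers between $\theta_-s_N$ and $\theta_+s_N$.

Put $k_3=|p_1|^2\sum_I|f_I^{\rm per}|^2/P$. Over $I$, the other intervals add at most $CL^{-6}\omega^2$ to $k_3$. Since $\Psi(t+t')-\Psi(t)\le t'\min(1,t+t')$, this increases $\Psi(k_3)$ by at most $CL^{-2}\min(\omega^2,\omega^4)$. Also $|p_1|^2/P\le1$, and this ratio tends to one at the edge. By (3), (16) and the law of large numbers, with probability tending to one,

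$$\nu(1_E\log(1+k_3))-\mathcal E(k_3)\ge\big(2\pi\gamma_{T,L}-o_L(1)\big)n .$$

Moreover $\mathcal E_A(k_3)$ is exponentially small in $n$.

*Assembly.* The function

$$F_\rho=\sum_i|p_i+g_i|^2+P(k_2+k_3)$$

is a sum of squared moduli of polynomials of degree below $d$. It gives $v=\ell+k_1+k_2+k_3$, whose L part is $\ell$, and $\mathcal E(v)=O_P(n)$.

On $A$, Lemma 3(b) and (13) show that the gains from $\ell$ and $k_2$ add. Lemma 2 shows that $k_1$ and $k_3$ contribute $o_P(1)$. On $E$, the functions $\ell$, $k_1$ and $k_2$ tend uniformly to zero.

On $\{s\le\sqrt n\}$, all the added polynomials are smaller than every power of $1/N$, since they contain only powers $j\ge\epsilon n/2$. With probability tending to one, $P(z_i)\ge N^{-2}$ for all $i$. This region therefore contributes $o_P(1)$.

Let $U$ be the rest of the plane. Setting $\ell=0$ on $\{x>\log n\}$ changes $J$ by $o_P(1)$, and makes $v\ge-o(1)$ on $U$. All our choices used only the data in $A\cup E$. Conditionally on those data, $\nu(1_U\log(1+v))$ is centered, with variance at most $C\mathcal E(v)$. It is therefore $o_P(n)$. Finally, (2) gives $\int_{U\cup E}\Psi(v)\,d\mu\le\mathcal E(k_3)+o_P(n)$.

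Altogether, with probability tending to one,

$$J(v)/n\ge r\tau_1+2\pi\tau_2\beta_L+2\pi\gamma_{T,L}-C\epsilon-o_L(1),$$

where the $\gamma$ term is omitted for $\tau\le\frac12$. Let the block lengths grow along the subsequences in (14) and (15), let $\epsilon\to0$, and take the supremum over $T$. This gives the lower bound.

Lemma 6 now shows that $\Phi$ is finite. The limit holds for every sequence with $d/n\to\tau$, so a diagonal argument shows that it is continuous in $\tau$. ∎

*Proof of Theorem 2.* The first part of Lemma 6 applies to any sequence of cutoffs. Thus $\alpha=O_P(\sqrt{n/N})$ at the maximizer. Lemma 1(b) controls $\operatorname{Tr}X^{\rm K}$ and the entries of $X^{\rm L}$ with indices at most $3n$.

For the other rows, positivity gives $\|\langle j|\hat\rho\Pi\|^2\le\hat\rho_{jj}$. A number state with $j>3n$ lands in $\{s>2n\}$ with probability at least $\frac12$. Since $1+v\le C(1+\Psi(|v|))$,

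$$\sum_{j>3n}\hat\rho_{jj}\le\frac CN\big(\mathcal E(v)+\mu\{s>2n\}\big)=O_P(n/N).$$

This bounds the Hilbert–Schmidt norm of $X^{\rm L}$. Its rank is at most $2r$, so the trace norm bound follows. ∎

*Proof of Corollary 3.* Subtract the case $\tau=0$ of (1) from the case $d=\infty$. This gives the limit, and decides whether $d_0$ passes the test.

For $d<d_0$, the compact model $\mathcal M_d$ excludes $\rho_0$. The map $\rho\mapsto Q_\rho$ is injective, $Q_\rho\le1/\pi$, and $\log Q_{\rho_0}$ is integrable under $Q_{\rho_0}$. Wald's compactness argument [20] then shows that $\lambda(\mathcal M_d,\mathcal M_\infty)$ grows at least linearly in $N$. Such a $d$ is therefore rejected. ∎

## V. Comparison to Earlier Predictions

The Wilks theorem predicts a mean of $d^2-1$. The isotropic formula of Ref. [1] is asymptotic to $6rd$ for fixed $r$ and large $d$. For $0<\tau\le\frac12$, Theorem 1 gives

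$$\lambda\sim(2r+\kappa)d,\qquad\kappa\le4 .$$

The L has the size found in Ref. [1], but the heterodyne kite does not grow with the rank. For every mixed state, the isotropic formula therefore overestimates $\lambda$ by a constant factor, even where the noise is Gaussian.

Theorem 1 also suggests why the simulations of Ref. [1] converged slowly. At leading order, the law linear in $d$ requires $\log N\ge2d$. At $N=10^5$, the two transitions fall at $d\approx5.8$ and $d\approx11.5$, while the simulations extended to $d=10$. They were thus run across the first transition. This comparison is qualitative, since the theorem gives no error bound at a particular $N$.

## VI. Conclusions and Discussion

Heterodyne tomography has a sharp null theory, whose natural variable is $d/\log N$. It depends on the true state only through its rank. Past the first transition, a fixed fraction of the statistic comes from a layer containing only $O(\log N)$ samples, where the noise remains Poissonian however large $N$ becomes.

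For states with bounded photon number, estimation needs no cutoff. Positivity alone gives a nearly parametric error over all of Fock space. The unrestricted model can then serve as a single reference against which every cutoff is tested.

The result concerns one ideal mode, and it proves convergence in probability. We have not determined the fluctuations around (1) or proved convergence of the mean. The constants $\kappa$ and $\Phi(1)$ are given by variational formulas and have not been evaluated numerically. Because they do not depend on the state, simulations of the vacuum suffice to estimate them.
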